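\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\title{How Many Labels Does Local Prediction-Powered Inference Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local prediction-powered inference corrects a local linear fit of predicted responses by a rectifier, computed from labeled points near the target. In high dimension there are usually no such points. We determine how many labels any estimator of the rectifier needs. Let $P$ be the law of the features and $Q_x$ its kernel-weighted version at $x$. Populating a typical kernel window takes $e^S$ points, where $S=\E\,\KL(Q_X\|P)$. We prove that, for a random target and enough unlabeled data, the threshold for the number of labels is instead $e^D$, where $D=\KL(\E Q_X\|P)$. This holds up to $e^{o(p)}$ factors for every isotropic log-concave design on $\R^p$ with the Gaussian kernel, and for the cube with a box kernel. The prediction error need only be bounded. For small bandwidth $h$ we have $e^S\ge(c/h)^p$ but $e^D\le C^p$, and in the motivating example of Gu and Xia the requirement falls from about $5.32^p$ to about $1.0032^p$. The threshold is attained by signed weights computed without knowledge of $P$. The same quantity gives a criterion for a good predictor: a guarantee on its mean squared error lowers the threshold only when that error is below $e^{-D}$.
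\end{abstract}

\section{Introduction}

A relationship between a response and its features is often close to linear only over a small region. Local regression \cite{cleveland} deals with this by fitting a separate linear function at each target point, with weights that decay with distance. The usual model is
\begin{equation}\label{eq:model}
Y_i=m(X_i)+\varepsilon_i,\qquad X_i\in\R^p,\quad \varepsilon_i\sim N(0,\sigma^2).
\end{equation}
Only nearby observations contribute to the fit, so the method consumes many labels.

Prediction-powered inference (PPI) \cite{ppi} supplements $n$ labeled points with $N$ unlabeled points and a predictor $F$. Gu and Xia \cite{guxia} combined it with local regression. They fit the predictions on the unlabeled points and subtract a \emph{rectifier}, the local fit of $F-Y$ on the labeled points.

They also identified the obstacle in high dimension. For uniform features on $[-5,5]^p$ and a box kernel of half-width one, roughly a fraction $5^{-p}$ of the sample lies in the window. Cheap unlabeled points may fill the window while the labeled points miss it. Their remedy is to borrow the Gram matrix from the unlabeled sample, but the residuals still come from inside the window.

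This leads to a question about the rectifier itself. \emph{Does the window have to contain any labels, and if not, how many labels are needed?}

The answer depends on how the target is chosen. A guarantee at one prescribed point does require a populated window. Suppose instead that the target is a fresh draw from the design, as in the simulations of \cite{guxia}. Then the labels only have to reach the region on which the \emph{average} of all windows is concentrated. We establish three facts.

First, we find the exact exponent of the number of labels needed. It is the divergence $D$ of the averaged window from the design. It is smaller than the exponent $S$ for a single window by the mutual information between the target and a point of its window. In the example above, $e^S\approx5.32^p$ and $e^D\approx1.0032^p$. Between these sample sizes, a typical window contains no label and the residual $F-m$ may be any bounded measurable function. Nevertheless, the rectifier can be estimated with error smaller than every inverse power of $p$.

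Second, the familiar cost $h^{-p}$ of a small bandwidth can be paid entirely in unlabeled points. With the Gaussian kernel, $C^p$ labels suffice for every isotropic log-concave design, where $C$ does not depend on $h$. For Gaussian features, shrinking $h$ below one even lowers the exponent.

Third, $D$ gives an answer, in this regime, to the request in \cite{guxia} for a criterion for a good predictor. If the mean squared error of $F$ is below $e^{-D}$, no rectifier is needed. If it is only known to be below a larger level, the label exponent is the same as with no such guarantee.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:theory} gives the estimator and the theorems, Section \ref{sec:examples} evaluates the exponents, and Section \ref{sec:con} discusses limitations. All proofs are in the Appendix.

\section{Related Works}\label{sec:related}

\subsection{Local Regression in High Dimension}

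In fixed dimension, the local linear estimator has variance of order $(nh^p)^{-1}$ \cite{ruppert}. Biroli and M\'ezard \cite{biroli} studied kernel density estimation with $n$ exponential in $p$. They found a transition below which a few points dominate the kernel sum. Zavatone-Veth and Pehlevan \cite{zavatone} gave a related analysis of the Nadaraya--Watson estimator.

A kernel average is an importance sampling estimate. Chatterjee and Diaconis \cite{chatterjee} showed that importance sampling from $P$ to $Q$ needs about $e^{\KL(Q\|P)}$ points when the log-likelihood ratio is concentrated. Our Theorem \ref{thm:fixed} adapts their argument and serves as a benchmark. The new result is that this benchmark is not the statistical limit at a random target.

The quantity $D$ measures how unevenly points are covered by the windows of other points. For nearest neighbors, this phenomenon is known as hubness \cite{hubs}.

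\subsection{Prediction-Powered Inference}

Write $v_x(z)=(1,(z-x)^T)^T$, $K_h(u)=h^{-p}K(u/h)$ and $\xi_i=F(X_i)-Y_i$. Put
\[
G^{(n)}=\frac1n\sum_{i=1}^nK_h(X_i-x)v_x(X_i)v_x(X_i)^T,\qquad
b^{(n)}=\frac1n\sum_{i=1}^nK_h(X_i-x)v_x(X_i)\xi_i,
\]
and define $G^{(N)}$ likewise on the unlabeled sample. The two rectifiers of \cite{guxia} are
\begin{equation}\label{eq:old}
\widehat\Delta_{(n)}=(G^{(n)})^{-1}b^{(n)},\qquad
\widehat\Delta^{\rm HD}(t)=\big((1-\lambda)G^{(n)}+\lambda G^{(N)}\big)^{-1}b^{(n)},\quad\lambda=\frac{tN}{n+tN}.
\end{equation}
We use these definitions but none of the theorems of \cite{guxia}.

Sui et al.\ \cite{sui} learn localization weights from unlabeled features and obtain pointwise minimax rates. Their theory is for fixed dimension and Sobolev smoothness above $p/2$. Backurs, Blum and Gupta \cite{backurs} reduce the number of labels for local prediction by choosing which points to label. Our labels are passive. Choosing weights to minimize worst-case bias plus a variance penalty is the principle of minimax linear estimation; see \cite{hirshberg}. We apply it to many targets jointly.

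\subsection{Spectral Approximation}

Estimating only the leading components of a smoothing operator is the idea behind the low-degree algorithm \cite{lmn} and spectral semi-supervised learning \cite{belkin}. Bizeul and Klartag \cite{bizeul} showed that Lipschitz functions can be learned in $L^2(P)$ from subexponential samples, for log-concave designs with good polynomial approximation; see also \cite{strong}. Such guarantees do not control the rectifier, because the windows are concentrated on a set of exponentially small $P$-measure. Indeed, our exponential lower bound holds for $1$-Lipschitz residuals.

Our spectral estimate starts from the log-Sobolev inequality of Lee and Vempala \cite{lv}. The entropy calculation is related to analyses of the proximal sampler \cite{proximal,cheneldan}. The passage from hypercontractivity to a uniform bound is classical; see \cite{dsc}. Lemma \ref{lem:sampling} is a version of the sampling principle for the cut norm \cite{advkk}.

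\section{Theory}\label{sec:theory}

\subsection{Preliminaries}

We observe $\mathcal L=\{(X_i,Y_i)\}_{i\le n}$ from \eqref{eq:model} and $\mathcal U=\{\widetilde X_i\}_{i\le N}$. The features have law $P$ with density $f$. All features and noise variables are independent, and $F$ is deterministic.

\begin{assumption}\label{ass}
Fix $H\ge1$ and $\sigma\ge0$. The residual $g=F-m$ is measurable, $|g|\le1$, and one of the following holds.
\begin{enumerate}
\item[(G)] $P$ is log-concave with mean zero and covariance $I_p$, $K$ is the standard Gaussian density, and $p^{-1/5}\le h\le H$.
\item[(C)] $P$ is uniform on $[-5,5]^p$, $K$ is the uniform density on $[-1,1]^p$, and $h=1$.
\end{enumerate}
\end{assumption}

Define
\[
w(x)=\int K_h(z-x)P(dz),\qquad k(x,z)=\frac{K_h(z-x)}{w(x)},\qquad r(z)=\int k(x,z)P(dx).
\]
The \emph{window} at $x$ is the probability measure $Q_x=k(x,\cdot)P$, and the \emph{averaged window} is $\bar Q=rP$. The population local linear fit of a function $u$ is
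\[
\theta_u(x)=G_x^{-1}\int v_xu\,dQ_x,\qquad G_x=\int v_xv_x^T\,dQ_x .
\]
Its first coordinate is the fitted value, and the others form the fitted gradient. The \emph{rectifier} is $\Delta(x)=\theta_g(x)$, so that $\theta_m=\theta_F-\Delta$. This is the estimand in Theorem 6 of \cite{guxia}.

Let $\pi$ be the law of $(X,Z)$ when $X\sim P$ and $Z\mid X\sim Q_X$. The two exponents are
\begin{equation}
S=\E_\pi\log k(X,Z)=\E\,\KL(Q_X\|P),\qquad D=\E_\pi\log r(Z)=\KL(\bar Q\|P).
\end{equation}
Their difference $S-D\ge0$ is the mutual information of $X$ and $Z$. The thresholds will be located to within
\[
\tau=h^{-2}\sqrt p\,\log^3p=o(p).
\]

All limits are as $p\to\infty$. A deterministic quantity is \emph{negligible} if it is $O(p^{-A})$ for every $A$, with constants depending only on $A,H,\sigma$. A random quantity $U$ is negligible if $\Prob(|U|>p^{-A})$ is negligible for every $A$. In particular, all such statements are uniform in $P,h,g,n,N$. An estimator is set to zero when its Gram matrix is singular.

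\subsection{Conventional Estimation}

At a prescribed target the threshold is $e^S$, and the ordinary rectifier attains it.

\begin{theorem}\label{thm:fixed}
Under Assumption \ref{ass} there is a set $\mathcal X$, with $P(\mathcal X^c)$ negligible, such that the following hold uniformly in $x\in\mathcal X$.
\begin{enumerate}
\item[(i)] If $\log n\ge S+\tau$, then $\widehat\Delta_{(n)}-\Delta(x)$ is negligible.
\item[(ii)] If $\log n\le S-\tau$, then every estimator $\widetilde\Delta$ satisfies
\[
\sup_{|g|\le1}\Prob\big(|\widetilde\Delta_1-\Delta_1(x)|>\tfrac12\big)\ge\tfrac12-o(1).
\]
\item[(iii)] If $\log n\le S-\tau$, $\log N\ge S+\tau$ and $tN/n\ge p^{-H}$, then $\widehat\Delta^{\rm HD}(t)$ is negligible.
\end{enumerate}
\end{theorem}

Part (iii) says that below $e^S$ the high-dimensional rectifier makes no correction. This is so even for $g\equiv1$, when the true correction is $(1,0,\dots,0)^T$.

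The hard residual in (ii) depends on $x$. We next show that a single residual cannot be hard at most targets unless $n$ is far smaller.

\subsection{The Signed-Weight Rectifier}

From now on the target $X_0\sim P$ is independent of the data. The estimator has three steps.

\emph{Step 1.} Put $X_0$ and $\lfloor N/2\rfloor$ unlabeled points in uniformly random order, and call the list $x_1,\dots,x_M$. Independently shuffle the labeled features together with the remaining unlabeled points, and call this list $z_1,\dots,z_L$. Let $i_0$ be the position of $X_0$ and $J$ the set of labeled positions. For $j\in J$, write $\xi_j$ for the observed residual at $z_j$. Set
\[
\hat k_{ij}=\frac{K_h(z_j-x_i)}{L^{-1}\sum_lK_h(z_l-x_i)},\qquad\text{with }0/0=0 .
\]

\emph{Step 2.} For an $M\times L$ matrix $a$, let
\[
\|a\|_\square=\max_{u\in[-1,1]^L}\frac1{ML}\sum_i\Big|\sum_ja_{ij}u_j\Big|,\qquad
\|a\|_2^2=\frac1{ML}\sum_{i,j}a_{ij}^2 .
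\]
Let $\hat a$ be the minimizer of least norm in the convex program
\begin{equation}\label{eq:program}
\mathcal V=\min_a\Big\{\|\hat k-a\|_\square+n^{-1/2}\|a\|_2\Big\}.
\end{equation}

\emph{Step 3.} With $v=v_{X_0}$, return
\begin{equation}\label{eq:new}
\widehat\Delta^{\rm SW}=\Big(\frac1L\sum_{j=1}^L\hat k_{i_0j}v(z_j)v(z_j)^T\Big)^{-1}
\frac1n\sum_{j\in J}\hat a_{i_0j}\,v(z_j)\one\{|z_j|\le p\}\,\xi_j .
\end{equation}

As in \eqref{eq:old}, the Gram matrix uses unlabeled points. The difference is that the residuals now receive signed weights, which may be nonzero far from the target. The procedure uses neither $P$ nor $\sigma$, and has no tuning parameter besides $h$.

The value of \eqref{eq:program} bounds the error relative to a fully labeled sample, at every sample size.

\begin{theorem}\label{thm:finite}
For any design, any nonnegative kernel, and any functions $g,\phi$ bounded by one in absolute value,
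\[
\E\bigg[\Big|\frac1n\sum_{j\in J}\hat a_{i_0j}\phi(z_j)\xi_j-\frac1L\sum_{j=1}^L\hat k_{i_0j}\phi(z_j)g(z_j)\Big|\ \bigg|\ (x_i),(z_j)\bigg]\le\sqrt{1+\sigma^2}\,\mathcal V .
\]
\end{theorem}

For computation, $\|\cdot\|_\square$ may be replaced by its semidefinite relaxation, which lies between $\|\cdot\|_\square$ and $2\|\cdot\|_\square$ \cite{alonnaor}. This changes $\mathcal V$ by at most a factor two and preserves all our conclusions. The resulting program has size polynomial in $n+N$.

\subsection{Effective Rank of Local Averaging}

To show that $\mathcal V$ is small, we show that local averaging has few significant singular values. In case (G), let $B$ be the centered ball of radius $R=C_0\sqrt p$, where the universal constant $C_0$ is chosen so that $P(B^c)\le e^{-\sqrt p}$. In case (C), let $B$ be the cube and $R=5\sqrt p$. Put $\Pi=P(\cdot\mid B)$ and $\bar Q_B=\int Q_x\,\Pi(dx)$, and define
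\[
T:L^2(\bar Q_B)\to L^2(\Pi),\qquad Tu(x)=\int u\,dQ_x .
\]

\begin{theorem}\label{thm:rank}
Under Assumption \ref{ass}, $T$ is compact. For large $p$ and every $\epsilon\in(0,1)$, it has at most
\[
\exp\big(2+Ch^{-2}\sqrt p\,\log p\,\log(1/\epsilon)\big)
\]
singular values larger than $\epsilon$, where $C$ depends only on $H$.
\end{theorem}

Thus only $e^{o(p)}$ linear functionals of $g$ matter. They are integrals against the averaged window, whereas the labels are drawn from $P$. This change of measure is the only exponential cost that remains.

\subsection{The Label Threshold and the Criterion for a Good Predictor}

For $0<\delta\le1$, let $\mathcal G_\delta=\{g:|g|\le1,\ \int g^2dP\le\delta\}$. This class describes the predictors with mean squared error at most $\delta$. The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $X_0\sim P$.
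\begin{enumerate}
\item[(i)] If $\log n\ge D+\tau$ and $\log N\ge S+\tau$, then $\widehat\Delta^{\rm SW}-\Delta(X_0)$ is negligible, uniformly over $g\in\mathcal G_1$. If also $|F|\le H$, then the local linear fit of $F$ on $\mathcal U$, minus $\widehat\Delta^{\rm SW}$, estimates $\theta_m(X_0)$ with negligible error.
\item[(ii)] If $\log(1/\delta)\ge D+\tau$, then $\Delta(X_0)$ is negligible, uniformly over $g\in\mathcal G_\delta$.
\item[(iii)] If $\log\max(n,1/\delta)\le D-\tau$, then every estimator $\widetilde\Delta$ satisfies
\[
\sup_{g\in\mathcal G_\delta}\Prob\big(|\widetilde\Delta_1-\Delta_1(X_0)|>\tfrac12\big)\ge\tfrac12-o(1).
\]
This holds for every $N$, even if $P$ is known and $g$ is known to be $1$-Lipschitz.
\end{enumerate}
\end{theorem}

With enough unlabeled data, consistent estimation therefore becomes possible at
\[
\max(n,1/\delta)=e^{D\pm\tau}.
\]
The upper and lower bounds match for each individual design, and the estimator is not told which design it faces. The condition on $N$ is the window-filling requirement of Theorem \ref{thm:fixed}, now imposed on the unlabeled sample only.

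The last theorem shows that the saving is exponential for all log-concave designs once $h$ is below a universal constant.

\begin{theorem}\label{thm:sizes}
There is a universal $C$ such that, in case (G) with $h\le1$,
\[
D\le Cp\qquad\text{and}\qquad S\ge p\log(1/h)-Cp .
\]
\end{theorem}

\section{Examples}\label{sec:examples}

We evaluate the exponents for two designs considered in \cite{guxia}. The numbers in Table \ref{tab} come from the formulas below; no simulation is involved.

\subsection{Gaussian Features}

Let $P=N(0,I_p)$, $\rho=(1+h^2)^{-1}$ and $\eta=\rho(1-\rho)$. Completing the square gives $Q_x=N(\rho x,(1-\rho)I_p)$, and hence $\bar Q=N(0,(1-\eta)I_p)$. Therefore
\[
S=\frac p2\big(\log(1+h^{-2})-\eta\big),\qquad D=\frac p2\big(-\log(1-\eta)-\eta\big).
\]
The windows lie near a sphere slightly smaller than the one carrying the data, and $e^D$ is the cost of placing labels on that sphere. The exponent $D$ is largest at $h=1$, and $D\sim ph^4/4$ as $h\to0$. If $h\to0$ with $h\ge p^{-1/5}$, a prescribed target thus needs superexponentially many labels, while a random target needs only $e^{o(p)}$.

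\subsection{Uniform Features on a Cube}

In case (C), everything factorizes over coordinates. A coordinate at distance $u$ from $\{-5,5\}$ has a window of length $1+\min(u,1)$. Integrating the reciprocal length over a window shows that $r$ is a product of factors
\begin{equation}\label{eq:cube}
r_1(u)=\log\frac2{\max(u,1)}+\frac u2\quad(0\le u\le2),\qquad r_1(u)=1\quad(2\le u\le5).
\end{equation}
Consequently
\[
S=p\Big(\log5+\frac{1-\log2}5\Big),\qquad D=\frac p5\int_0^2r_1(u)\log r_1(u)\,du\approx0.0032\,p .
\]
Here the exponential cost in labels is entirely a boundary effect.

\begin{table}[ht]
\centering
\caption{Growth of the required number of labels per dimension}\label{tab}
\begin{tabular}{lcc}
\toprule
Design and kernel & Prescribed target, $e^{S/p}$ & Random target, $e^{D/p}$\\
\midrule
Gaussian, $h=1$ & 1.25 & 1.0190\\
Gaussian, $h=1/2$ & 2.06 & 1.0072\\
Gaussian, $h=1/4$ & 4.01 & 1.0008\\
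Cube, box kernel & 5.32 & 1.0032\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

A local rectifier can be estimated without local labels. At a random target, the divergence of the averaged window from the design determines both the number of labels needed and the predictor accuracy that can replace them.

The estimand throughout is the population local fit at bandwidth $h$. Its distance from $m(x)$ is the usual smoothing bias, which we do not reduce. The results identify exponents, and $\tau$ exceeds $D$ in moderate dimension, so Table \ref{tab} is not a finite-sample prescription. Two questions remain open:
\begin{itemize}
\item We show that $e^{S+\tau}$ unlabeled points suffice for an unknown design, but not that so many are necessary.
\item We do not know the true width of the transition for general log-concave designs.
\end{itemize}

\appendix
\section{Proof of Theorems}

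Throughout, $p$ is large and $C,c>0$ depend only on $H,\sigma$. Except in the proof of Theorem \ref{thm:rank}, we set
\[
q=\log^{3/2}p,\qquad \epsilon=e^{-q}.
\]
Both $\epsilon$ and $e^{-c\tau}$ are negligible. The density, mean and covariance of $Q_x$ are denoted by $f_x$, $\mu_x$ and $\Sigma_x$.

\subsection{Auxiliary Results}

We use the following known facts. In (F1)--(F5), $X$ has an isotropic log-concave density $f$ on $\R^p$, and $C$ is universal.
\begin{enumerate}
\item[(F1)] $(\E|X|^s)^{1/s}\le C(\sqrt p+s)$ for $s\ge1$ \cite{paouris}. Taking $s=\sqrt p$ gives the constant $C_0$ that defines $B$.
\item[(F2)] $\operatorname{Var}\psi(X)\le C\log p\cdot\E|\nabla\psi(X)|^2$ for locally Lipschitz $\psi$ \cite{klartag}.
\item[(F3)] If the support has diameter $d$, then $\operatorname{Ent}(\psi^2(X))\le Cd\,\E|\nabla\psi(X)|^2$ \cite[Theorem 8]{lv}.
\item[(F4)] Every one-dimensional marginal has density at most one \cite{lovasz}, and $\E\log(\|f\|_\infty/f(X))\le p$ \cite{bobkov}.
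\item[(F5)] $\|f\|_\infty\le C^p$ \cite{slicing}. This is used only for Theorem \ref{thm:sizes}.
\item[(F6)] In case (G), $Q_x$ is $h^{-2}$-strongly log-concave. Hence it has Poincar\'e constant at most $h^2$, $\Sigma_x\preceq h^2I_p$, and $\||Z-\mu_x|\|_{L^s(Q_x)}\le Ch\sqrt{p+s}$. Every probability measure $\nu$ satisfies $|\E_\nu Z-\mu_x|^2\le2h^2\KL(\nu\|Q_x)$. See \cite{bgl}.
\item[(F7)] A Poincar\'e inequality with constant $\kappa$ implies $\|\psi-\E\psi\|_s\le Cs\sqrt\kappa\,\||\nabla\psi|\|_s$ for $s\ge2$ \cite[Section 2]{milman}.
\end{enumerate}

In case (G), differentiation gives
\begin{equation}\label{eq:score}
\nabla_x\log k(x,z)=\frac{z-\mu_x}{h^2},\qquad\nabla_z\log k(x,z)=\frac{x-z}{h^2}.
\end{equation}
Thus $x\mapsto\mu_x$ has Jacobian $\Sigma_x/h^2$ and is $1$-Lipschitz. Also $|\mu_0|^2\le\int|z|^2dQ_0\le p$, because $k(0,z)$ decreases with $|z|$. With (F6), this yields
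\begin{equation}\label{eq:moment}
\||Z|\|_{L^q(Q_x)}\le|x|+C\sqrt p .
\end{equation}
In case (C), this bound is immediate.

\begin{lemma}\label{lem:conc}
We have $\pi(|\log k-S|>\tau/2)\le\epsilon$ and $\bar Q(|\log r-D|>\tau/2)\le\epsilon$. In case (G), $r$ is smooth and $\bar Q(|\nabla\log r|>\tau/8)\le\epsilon$.
\end{lemma}

\begin{proof}
In case (C), both logarithms are sums of $p$ bounded independent terms under $\pi$, so Hoeffding's inequality applies.

In case (G), we first prove a Poincar\'e inequality for $\pi$. Let $\psi(x,z)$ be smooth and bounded with bounded gradient, and put $\Psi(x)=\int\psi(x,z)Q_x(dz)$. By \eqref{eq:score},
\[
\nabla\Psi(x)=\int\nabla_x\psi\,dQ_x+h^{-2}\operatorname{Cov}_{Q_x}(\psi,Z).
\]
By (F6), the covariance has norm at most $h\operatorname{Var}_{Q_x}(\psi)^{1/2}\le h^2(\int|\nabla_z\psi|^2dQ_x)^{1/2}$. Hence $|\nabla\Psi|^2\le2\int|\nabla\psi|^2dQ_x$. The law of total variance and (F2) give
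\[
\operatorname{Var}_\pi\psi\le(h^2+C\log p)\,\E_\pi|\nabla\psi|^2,
\]
and this extends to locally Lipschitz $\psi$ by approximation.

Next we check that $r$ is smooth. In the integral defining $w(x)$, keep only the points $z=(x+v)/2$ with $v$ in a small ball about zero. Log-concavity and boundedness of $f$ give $w(x)\ge c'f(x)e^{-(|x|+1)^2/(8h^2)}$ for some $c'=c'(P,h)>0$. So $r$ is finite and may be differentiated under the integral, which gives
\[
\nabla\log r(z)=h^{-2}\E_\pi[X-Z\mid Z=z].
\]
By \eqref{eq:score}, \eqref{eq:moment} and (F1), the gradients of $\log k$ and $\log r$ have $L^q(\pi)$ norm at most $Ch^{-2}\sqrt p$. By (F7), the two centered functions have $L^q(\pi)$ norm at most $Cq\sqrt{\log p}\,h^{-2}\sqrt p=C\tau/\log p$. Markov's inequality gives all three bounds.
\end{proof}

\begin{lemma}\label{lem:gram}
For $x\in B$ we have $\|G_x\|+\|G_x^{-1}\|\le p^C$. Consequently,
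\begin{equation}\label{eq:stable}
|\theta_u(x)|\le p^C\|u\|_{L^2(Q_x)} .
\end{equation}
\end{lemma}

\begin{proof}
For $\theta=(a,b)\in\R\times\R^p$,
\[
\theta^TG_x\theta=(a+b^T(\mu_x-x))^2+b^T\Sigma_xb .
\]
By \eqref{eq:moment}, $|\mu_x-x|^2+\operatorname{tr}\Sigma_x\le Cp$. It therefore suffices to prove $\Sigma_x\succeq p^{-C}I_p$. In case (C), $\Sigma_x\succeq I_p/12$.

In case (G), fix a unit vector $e$ and let $s^2=e^T\Sigma_xe$. The set
\[
V=\{v:\ f(v)\ge \exp(-4p)\|f\|_\infty,\ |v|\le2\sqrt p\}
\]
has $P(V)\ge1/2$, by (F4) and Markov's inequality. By (F4) again, it contains two points $v,v'$ with $e^T(v-v')\ge1/4$. On $V$ we have $f_x\ge\exp(-p^2)\|f_x\|_\infty$, because $4p+(R+2\sqrt p)^2/(2h^2)\le p^2$.

Let $\alpha=1/(8p^2)$. Log-concavity gives $f_x((1-\alpha)z+\alpha v)\ge\exp(-\alpha p^2)f_x(z)$, and the same holds for $v'$. The slab $A=\{z:|e^T(z-\mu_x)|\le2s\}$ has $Q_x(A)\ge3/4$. Hence
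\[
Q_x((1-\alpha)A+\alpha v)\ge(1-\alpha)^p\exp(-\alpha p^2)\,Q_x(A)\ge9/16,
\]
and likewise for $v'$. These two slabs must intersect, so $\alpha/4\le4s$. This proves the bound on $\Sigma_x$.

Finally, $\theta_u^Tv_x$ is an orthogonal projection of $u$ in $L^2(Q_x)$. Thus $\theta_u^TG_x\theta_u\le\int u^2dQ_x$, which gives \eqref{eq:stable}.
\end{proof}

Define
\[
\mathcal X=\big\{x\in B:\ Q_x(|\log k(x,\cdot)-S|>\tau/2)\le\sqrt\epsilon\big\}.
\]
By Lemma \ref{lem:conc}, $P(\mathcal X^c)\le\sqrt\epsilon+P(B^c)$, which is negligible.

\begin{lemma}\label{lem:avg}
Let $x\in\mathcal X$, let $z_1,\dots,z_L$ be i.i.d.\ from $P$ with $L\ge e^{S+\tau}/2$, and let $\|\psi\|_{L^2(Q_x)}\le p^C$. Then
\[
\E\Big|\frac1L\sum_jk(x,z_j)\psi(z_j)-\int\psi\,dQ_x\Big|
\quad\text{and}\quad
\E\Big|\frac1L\sum_jk(x,z_j)\psi(z_j)\varepsilon_j\Big|
\]
are negligible, where the $\varepsilon_j$ are independent $N(0,\sigma^2)$ noise variables.
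\end{lemma}

\begin{proof}
Following \cite{chatterjee}, split $k$ at the level $\beta=e^{S+\tau/2}$. The part with $k\le\beta$ has variance at most $\beta\|\psi\|_{L^2(Q_x)}^2/L$. The other part contributes at most $2\int_{k>\beta}|\psi|\,dQ_x\le2\epsilon^{1/4}\|\psi\|_{L^2(Q_x)}$. The same bounds, with $\psi$ replaced by $\sigma\psi$, hold for the second sum.
\end{proof}

For a function $e(x,z)$ on a product probability space, define
\[
\|e\|_\square=\sup_{|u|,|v|\le1}\iint u(x)e(x,z)v(z).
\]
For uniform measures on finite sets, this is the matrix norm in Step 2. It is at most the $L^1$ norm.

\begin{lemma}\label{lem:sampling}
Let $e\in L^2(P\otimes P)$, and let $x_1,\dots,x_M,z_1,\dots,z_L$ be i.i.d.\ from $P$. Then
\[
\E\big\|(e(x_i,z_j))_{i,j}\big\|_\square\le\|e\|_\square+2\|e\|_2\big(M^{-1/2}+L^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
First sample only $z$. Put $e_u(z)=\int u(x)e(x,z)P(dx)$, and let $\zeta_j$ be independent random signs. By symmetrization and the contraction principle \cite{lt},
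\begin{align*}
\E\sup_{|u|\le1}\frac1L\sum_j|e_u(z_j)|
&\le\|e\|_\square+2\E\sup_{|u|\le1}\frac1L\sum_j\zeta_je_u(z_j)\\
&=\|e\|_\square+2\E\int\Big|\frac1L\sum_j\zeta_je(x,z_j)\Big|P(dx)
\le\|e\|_\square+\frac{2\|e\|_2}{\sqrt L}.
\end{align*}
Now condition on the $z_j$ and repeat the argument in the variable $x$. The $L^2$ norm that appears has expectation at most $\|e\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
Replace $K_h(\cdot-x)$ by $k(x,\cdot)$ in $G^{(n)},G^{(N)},b^{(n)}$. This does not change the estimators.

(i) By \eqref{eq:moment} and Lemma \ref{lem:avg}, both $G^{(n)}-G_x$ and $b^{(n)}-\int v_xg\,dQ_x$ are negligible. Lemma \ref{lem:gram} completes the argument.

(ii) Let $E_x=\{k(x,\cdot)\ge e^{S-\tau/2}\}$ and $g=\one_{E_x}$. Markov's inequality gives $nP(E_x)\le e^{-\tau/2}$. Since $Q_x(E_x^c)\le\sqrt\epsilon$, inequality \eqref{eq:stable} shows that $\theta_{1-g}(x)$ is negligible. The fit of the constant one is $(1,0,\dots,0)^T$, so the first coordinate of $\theta_g(x)$ exceeds $3/4$.

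Generate the models $m=F-g$ and $m=F+g$ from the same features and noise. With probability $1-o(1)$, $g$ vanishes at all labeled points, and the two datasets coincide. Their rectifiers differ by more than $3/2$ in the first coordinate, so any estimate misses one of them by more than $1/2$. The two error probabilities therefore sum to at least $1-o(1)$.

(iii) Outside an event of probability $e^{-\tau/2}$, no labeled point lies in $E_x$. The contribution to $b^{(n)}$ from $E_x^c$ has expected norm at most
\[
(1+\sigma)\int_{E_x^c}|v_x|\,dQ_x\le C\sqrt p\,\epsilon^{1/4}.
\]
Thus $b^{(n)}$ is negligible. By Lemmas \ref{lem:gram} and \ref{lem:avg}, the matrix inverted in $\widehat\Delta^{\rm HD}(t)$ dominates $\lambda G^{(N)}\succeq p^{-C}I_{p+1}$, except with negligible probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

\begin{proof}
Condition on the two shuffled lists, which determine $\hat k$ and $\hat a$. By exchangeability, $i_0$ is uniform and $J$ is an independent uniform subset of size $n$.

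Given $i_0=i$, the labeled average has mean $L^{-1}\sum_j\hat a_{ij}\phi(z_j)g(z_j)$. By the variance formula for sampling without replacement, its variance is at most $(1+\sigma^2)(nL)^{-1}\sum_j\hat a_{ij}^2$. Averaged over $i$, the absolute bias is at most $\|\hat k-\hat a\|_\square$. By Jensen's inequality, the average standard deviation is at most $\sqrt{(1+\sigma^2)/n}\,\|\hat a\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}

\begin{proof}
Let $s_l$ denote the singular values. It suffices to find $j\le Ch^{-2}\sqrt p\log p$ such that $\sum_ls_l^j\le e^2$.

\emph{Case (C).} Here $T=T_1^{\otimes p}$. The operator $T_1$ has a bounded kernel, so it is Hilbert--Schmidt. If $\|T_1u\|_2=\|u\|_2$, equality in Jensen's inequality forces $u$ to be constant on almost every window, and hence constant. So the singular value one is simple, and the others are at most some $s_*<1$. Therefore $\sum_ls_l^j\le(1+Cs_*^{j-2})^p\le e$ for $j=\lceil C'\log p\rceil$.

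\emph{Case (G), Step 1: hypercontractivity.} The measure $\Pi$ is log-concave, and its support has diameter at most $2R$. By (F1) and $P(B^c)\le e^{-\sqrt p}$, its covariance lies between $I_p/2$ and $2I_p$. Applying (F3) after an affine change of variables gives
\[
\operatorname{Ent}_\Pi(\psi^2)\le2\kappa\int|\nabla\psi|^2d\Pi,\qquad\kappa=C\sqrt p .
\]
Define $\gamma>1$ by $4\gamma(\gamma-1)=h^2/\kappa$. Then $\gamma\ge1+ch^2/\sqrt p$. We claim that
\begin{equation}\label{eq:hyper}
\|Tu\|_{L^{2\gamma}(\Pi)}\le\|u\|_{L^2(\bar Q_B)} .
\end{equation}

By positivity and approximation, we may assume that $u$ is bounded above and below by positive constants. Put $\phi=Tu$ and normalize so that $\int\phi^{2\gamma}d\Pi=1$. Define the probability measures
\[
\nu_x=\frac{u}{\phi(x)}Q_x,\qquad\nu(dx,dz)=\phi(x)^{2\gamma}\Pi(dx)\,\nu_x(dz),
\]
and the entropies
\[
J_1=\KL(\phi^{2\gamma}\Pi\|\Pi)=2\gamma\,\E_\nu\log\phi,\qquad
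J_2=\E_\nu\KL(\nu_X\|Q_X)=\E_\nu\log u-\frac{J_1}{2\gamma}.
\]
By \eqref{eq:score} and (F6),
\[
|\nabla\log\phi(x)|^2=h^{-4}|\E_{\nu_x}Z-\mu_x|^2\le2h^{-2}\KL(\nu_x\|Q_x).
\]
The log-Sobolev inequality for $\psi=\phi^\gamma$ now gives
\[
J_1\le4\kappa\gamma^2h^{-2}J_2=\frac\gamma{\gamma-1}J_2 .
\]
The relative entropy of $\nu$ with respect to $\Pi(dx)Q_x(dz)$ is $J_1+J_2$. The Gibbs variational inequality therefore yields
\[
\log\int u^2d\bar Q_B\ge2\E_\nu\log u-J_1-J_2=J_2-\frac{\gamma-1}\gamma J_1\ge0,
\]
which proves \eqref{eq:hyper}.

For $s\ge2$, Jensen's inequality gives $|Tu|^{s/2}\le T(|u|^{s/2})$, so $\|T\|_{s\to\gamma s}\le1$. The adjoint $T^*$ is a conditional expectation and contracts every $L^s$ norm. Hence
\begin{equation}\label{eq:iterate}
\|(TT^*)^i\|_{2\to2\gamma^i}\le1\qquad\text{for all }i\ge0.
\end{equation}

\emph{Step 2: a uniform bound.} Let $\Lambda(x)=\log\int e^{x^Tz/h^2}Q_0(dz)$. Its Hessian is $\Sigma_x/h^4\preceq h^{-2}I_p$. For $x,y\in B$,
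\[
\int\frac{f_x^2}{f_y}=\exp\big(\Lambda(2x-y)-2\Lambda(x)+\Lambda(y)\big)\le e^{4R^2/h^2}.
\]
By convexity of $t\mapsto1/t$, the same bound holds when $f_y$ is replaced by the density of $\bar Q_B$. Thus $\|T\|_{2\to\infty}\le e^{2R^2/h^2}$, and $T$ is Hilbert--Schmidt. Applying this bound to $|u|^{s/2}$ gives
\begin{equation}\label{eq:ultra}
\|T\|_{s\to\infty}\le e^{4R^2/(h^2s)}\qquad\text{for }s\ge2.
\end{equation}

\emph{Step 3: the trace.} Choose $i\le Ch^{-2}\sqrt p\log p$ with $2\gamma^i\ge4R^2/h^2$. By \eqref{eq:iterate} and \eqref{eq:ultra}, $\|(TT^*)^{i+1}\|_{2\to\infty}\le e$. On a probability space, the Hilbert--Schmidt norm is at most the $2\to\infty$ norm. Therefore $\sum_ls_l^{4(i+1)}\le e^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{(i), Step 1: population weights.} Let $T_\epsilon$ be the part of the singular value decomposition of $T$ with singular values above $\epsilon$. Let $t_\epsilon(x,z)$ be its kernel with respect to $\Pi\otimes\bar Q_B$. All singular values are at most one, so Theorem \ref{thm:rank} gives
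\[
\iint t_\epsilon^2\,d\Pi\,d\bar Q_B\le\exp\big(2+Ch^{-2}\sqrt p\log^{5/2}p\big)\le e^{\tau/4}.
\]
Write $r_B=d\bar Q_B/dP$, so that $P(B)r_B\le r$. Let $A=\{r\le e^{D+\tau/2}\}$ and define
\[
a(x,z)=\one_B(x)\,t_\epsilon(x,z)\,r_B(z)\,\one_A(z).
\]
With norms taken under $P\otimes P$,
\begin{equation}\label{eq:a2}
\|a\|_2^2=\iint t_\epsilon^2\,P(B)r_B\one_A\,d\Pi\,d\bar Q_B\le e^{D+3\tau/4}.
\end{equation}
For $|u|\le1$ and $x\in B$,
\[
\int(k-a)(x,z)u(z)P(dz)=(T-T_\epsilon)(u\one_A)(x)+\int_{A^c}u\,dQ_x .
\]
For $x\notin B$, the left side is at most one in absolute value. Integrating over $x$ and using Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:acut}
\|k-a\|_\square\le\epsilon+\bar Q(A^c)+P(B^c)\le3\epsilon .
\end{equation}

\emph{Step 2: the value of the program.} Evaluate \eqref{eq:program} at the matrix $a(x_i,z_j)$. By \eqref{eq:a2}, the penalty has expectation at most $e^{-\tau/8}$. For the other term, put $k_0=k\one\{k\le e^{S+\tau/2}\}$ and decompose the sampled matrices as
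\[
\hat k-a=(\hat k-k)+(k-k_0)+(k_0-a).
\]
Note that $M,L\ge N/2\ge e^{S+\tau}/2$.

For the first difference, let $\hat w_i=L^{-1}\sum_jk(x_i,z_j)$. Then $\hat k_{ij}=k(x_i,z_j)/\hat w_i$, and
\[
\frac1L\sum_j|\hat k_{ij}-k(x_i,z_j)|\le|1-\hat w_i| .
\]
The right side has negligible expectation: Lemma \ref{lem:avg} applies when $x_i\in\mathcal X$, and the complement contributes at most $2P(\mathcal X^c)$.

The second difference has expected $L^1$ norm $\pi(k>e^{S+\tau/2})\le\epsilon$.

For the third, \eqref{eq:acut} gives the population bound $\|k_0-a\|_\square\le4\epsilon$. Also $\|k_0\|_2^2\le e^{S+\tau/2}$, so \eqref{eq:a2} and $D\le S$ give $\|k_0-a\|_2\le2e^{S/2+3\tau/8}$. By Lemma \ref{lem:sampling}, the sampled norm has expectation at most $4\epsilon+Ce^{-\tau/8}$.

Hence $\E\mathcal V$ is negligible.

\emph{Step 3: the estimator.} We may restrict to the event $X_0\in\mathcal X$. Write $\bar v(z)=v_{X_0}(z)\one\{|z|\le p\}$. Apply Theorem \ref{thm:finite} to $\phi(z)=\one\{|z|\le p\}$ and to the $p$ coordinates of $z\one\{|z|\le p\}/p$. Each coordinate of $\bar v$ is a combination of at most two of these functions, with coefficients bounded by $p$. Therefore
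\[
\frac1n\sum_{j\in J}\hat a_{i_0j}\bar v(z_j)\xi_j-\frac1{\hat w_{i_0}L}\sum_jk(X_0,z_j)\bar v(z_j)g(z_j)
\]
is negligible. By Lemma \ref{lem:avg}, $\hat w_{i_0}-1$ is negligible, and the second term differs negligibly from $\int\bar vg\,dQ_{X_0}$. By \eqref{eq:moment}, removing the truncation changes this integral negligibly.

Similarly, the matrix inverted in \eqref{eq:new} differs negligibly from $G_{X_0}$. Lemma \ref{lem:gram} now shows that $\widehat\Delta^{\rm SW}-\Delta(X_0)$ is negligible. If $|F|\le H$, the same two lemmas show that the fit of $F$ on $\mathcal U$ differs negligibly from $\theta_F(X_0)$. The last assertion follows from $\theta_m=\theta_F-\Delta$.

\emph{(ii)} With $A$ as above,
\[
\E\|g\|_{L^2(Q_{X_0})}^2=\int g^2d\bar Q\le e^{D+\tau/2}\delta+\bar Q(A^c)\le e^{-\tau/2}+\epsilon .
\]
Apply \eqref{eq:stable}.

\emph{(iii)} In case (G), let
\[
E=\{z:\ \log r(z)\ge D-\tau/2,\ |\nabla\log r(z)|\le\tau/8\}.
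\]
The function $\log r(z)+|z|^2/(2h^2)$ is a log-Laplace transform and so is convex. At every point within distance one of $E$, it follows that
\[
\log r\ge D-\frac\tau2-\frac\tau8-\frac1{2h^2}\ge D-\frac{3\tau}4 .
\]
In case (C), let $E=\{z\in B:\log r(z)\ge D-\tau/2\}$. By \eqref{eq:cube}, $\log r$ is $C\sqrt p$-Lipschitz on the cube. Thus $\log r\ge D-3\tau/4$ at points of the cube within distance one of $E$. In both cases $\bar Q(E^c)\le2\epsilon$, by Lemma \ref{lem:conc}.

Set $g(z)=\max(0,1-\operatorname{dist}(z,E))$, which is $1$-Lipschitz. Since $\int r\,dP=1$, Markov's inequality gives
\[
P(g\ne0)\le e^{-D+3\tau/4}.
\]
Thus $\pm g\in\mathcal G_\delta$ and $nP(g\ne0)\le e^{-\tau/4}$. On the other hand, $\int(1-g)^2d\bar Q\le2\epsilon$. By \eqref{eq:stable}, the first coordinate of $\theta_g(X_0)$ exceeds $3/4$ with probability $1-o(1)$.

The coupling in the proof of Theorem \ref{thm:fixed}(ii) now applies to the pair $\pm g$, which does not depend on $X_0$.
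\end{proof}

\subsection{Proof of Theorem \ref{thm:sizes}}

\begin{proof}
Since $\Sigma_x\preceq h^2I_p$, the entropy of $Q_x$ is at most $\frac p2\log(2\pi eh^2)$. Hence
\[
\KL(Q_x\|P)\ge-\frac p2\log(2\pi eh^2)-\log\|f\|_\infty,
\]
and (F5) gives the bound on $S$.

The Markov kernel $x\mapsto Q_x$ sends $P$ to $\bar Q$, and it sends the probability measure $w(x)\,dx$ to $P$. By data processing,
\[
D\le\E\log f(X)-\E\log w(X).
\]
Let $V\sim P$ be independent of $X$. Substitute $z=(1-h)x+hv$ in the definition of $w$. By log-concavity, for $f(x)>0$,
\[
w(x)=\int K(v-x)f((1-h)x+hv)\,dv\ge\E\bigg[K(V-x)\Big(\frac{f(x)}{f(V)}\Big)^{1-h}\bigg].
\]
Take logarithms, apply Jensen's inequality and average over $x\sim P$. The terms involving $f$ cancel, leaving
\[
\E\log w(X)\ge\E\log K(V-X)=-p-\frac p2\log(2\pi).
\]
Therefore $D\le\log\|f\|_\infty+p+\frac p2\log(2\pi)\le Cp$, again by (F5).
\end{proof}

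\end{document}
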